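# Pooling Prior Knowledge in Reinforcement Learning: The Limits of Double-Sided Bounds on the Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Any estimate of a value function, together with its Bellman residual, gives double-sided bounds on the optimal value function. Adamczyk, Tiomkin and Kulkarni proposed tightening these bounds by pooling several estimates and by learning compositions of them. In this work, we determine how far both ideas can go. The tightest lower bound implied by even one estimate is as hard to compute as the value of a simple stochastic game, and in un-regularized RL the two problems are equivalent. For bounds pooled over linear or log-sum-exp compositions, we find an exact threshold at every temperature and discount factor. Convex programming attains it, and improving on it is NP-hard however many compositions are pooled. For unrestricted compositions, pooling two of them overcomes the threshold.

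## 1 Introduction

A reinforcement learning (RL) agent often begins a task with value functions from earlier tasks or earlier stages of training. Adamczyk, Tiomkin and Kulkarni (2023), hereafter ATK, showed that any such estimate confines the optimal value function to an explicit interval, which can be used for clipping.

Their paper suggests two ways to narrow this interval. The agent can intersect the intervals of many estimates. It can also learn a composition of its estimates, with the width of the interval as the objective. This raises two questions. What is the tightest interval that the estimates justify? How much of that improvement can be obtained efficiently?

We study two settings. In the first, the agent knows only the reward, the estimates and their residuals, and may use them in any way. In the second, it can also evaluate the residual of any composition, and it pools the resulting intervals.

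**Main contributions**

The following results apply to both standard and entropy-regularized RL.

1. The optimal lower bound from one estimate can encode any simple stochastic game. With two estimates, deciding whether the ATK interval is almost optimal or almost entirely slack is as hard as solving parity games.
2. For weighted compositions, we give a closed formula for the narrowest pooled interval that can be guaranteed in polynomial time, assuming P ≠ NP.
3. For unrestricted compositions, the same formula governs a single composition, while a pair found in polynomial time matches the best single one.

## 2 Preliminaries

We consider a finite MDP $\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ with a positive prior policy $\pi_0$, inverse temperature $\beta\in(0,\infty]$ and horizon $H=1/(1-\gamma)$. For $Q:\mathcal S\times\mathcal A\to\mathbb R$, define

$$V_Q(s)=\tfrac1\beta\log\mathbb E_{a\sim\pi_0}e^{\beta Q(s,a)},\qquad \mathcal BQ=r+\gamma\,\mathbb E_{s'\sim p}V_Q(s'),\qquad \Delta_Q=\mathcal BQ-Q.$$

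Un-regularized RL is the case $\beta=\infty$, where $V_Q(s)=\max_aQ(s,a)$. We use the residual $\Delta_Q$ in this case too.

The operator $\mathcal B$ is monotone, satisfies $\mathcal B(Q+c)=\mathcal BQ+\gamma c$, and has a unique fixed point $Q^*$. Hence $\mathcal BQ\le Q$ implies $Q^*\le Q$, and $\mathcal BQ\ge Q$ implies $Q^*\ge Q$. Theorem 4.1 of ATK states that

$$L_Q:=\mathcal BQ+\gamma H\min\Delta_Q\ \le\ Q^*\ \le\ \mathcal BQ+\gamma H\max\Delta_Q=:U_Q.\tag{1}$$

The width of this interval is $\gamma H\omega(Q)$, where $\omega(Q)=\max\Delta_Q-\min\Delta_Q$. Adding a constant to $Q$ changes none of $L_Q$, $U_Q$ and $\omega(Q)$. Every estimate $Q$ is optimal for the reward $r-\Delta_Q$, so estimates and solved tasks are interchangeable (cf. Cao et al. 2021).

A *simple stochastic game* (SSG) is played on a directed graph with a winning sink and a losing sink. Every other vertex has two outgoing edges and belongs to Max, to Min or to a fair coin. The value is the max-min probability of reaching the winning sink. Solving the game means deciding whether its value exceeds $1/2$. All numerical inputs are rational and written in binary.

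## 3 Prior Work

We compare earlier results by (i) the information they use, (ii) whether their bounds are optimal, and (iii) what they establish about computation.

Bounds of the form (1) go back to MacQueen (1966) and Porteus (1971). Haarnoja et al. (2018), Nemecek and Parr (2021) and Adamczyk et al. (2023) bound composite tasks using solved ones. Todorov (2009) and van Niekerk et al. (2019) give settings in which log-sum-exp composition is exact. These works do not address the complexity of obtaining the best bounds.

The dynamics consistent with given residuals form a value-equivalence class, as in Grimm et al. (2020). Optimizing over them is robust dynamic programming (Iyengar 2005; Nilim and El Ghaoui 2005), and our Proposition 4.1 is an application of that theory. Robust MDPs with general polytopic uncertainty are known to correspond to stochastic games (e.g. Chatterjee et al. 2024). There, the uncertainty sets can be chosen to list the opponent's moves. Theorem 4.2 has no such freedom: it constrains only the mean of one function, and places no separate restriction on supports. Theorem 4.3 uses the stopping construction of Chatterjee and Fijalkow (2011).

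The closest work to our second setting is by Petrik and Zilberstein (2010). They prove that minimizing the un-regularized Bellman residual over linear features is NP-hard, and they study the programs obtained by fixing a policy. Lee and Yang (2026) analyze stationary points of squared residuals, including soft ones. Our thresholds are exact, hold after pooling over the whole family, and cover nonlinear compositions. They rest on the hypergraph theorem of Guruswami and Lee (2018) and on Specht's (1960) reverse inequality of the means.

## 4 Results

We first state the results for general $\beta$ and then specialize to un-regularized RL. All proofs are in the Technical Appendix.

### Optimal Bounds from Residuals

Suppose the agent knows $r,\gamma,\beta,\pi_0$, the estimates $Q_1,\dots,Q_k$ and their residuals. These data determine

$$\mathbf V(s)=\big(V_{Q_j}(s)\big)_{j\le k},\qquad \mathbf m(s,a)=\tfrac1\gamma\big(\Delta_{Q_j}+Q_j-r\big)_{j\le k}(s,a).$$

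Call dynamics $p$ *consistent* if $\mathbb E_{s'\sim p(\cdot|s,a)}\mathbf V(s')=\mathbf m(s,a)$ for all $(s,a)$. Let $Q^-$ and $Q^+$ be the pointwise infimum and supremum of $Q^*$ over consistent dynamics. No valid bounds computed from the data can be tighter.

**Proposition 4.1.** *$Q^-$ is the fixed point of the $\gamma$-contraction*

$$\mathcal B^-Q(s,a)=r(s,a)+\gamma\min\{\mathbb E_qV_Q:\ \mathbb E_q\mathbf V=\mathbf m(s,a)\},$$

*where $q$ ranges over distributions on $\mathcal S$. The same holds for $Q^+$ with a maximum.*

Iterating this operator takes a number of sweeps proportional to $H$, whereas (1) takes a single pass over the data. The next result shows that the optimal bound is much harder than (1).

**Theorem 4.2.** *Fix $\beta\in(0,\infty]$. Solving simple stochastic games reduces in polynomial time to computing $Q^-$ at one state-action pair within additive error $1$. The instances have one estimate and two actions, and $\gamma$ is part of the input.*

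Thus an optimal version of (1) that could be evaluated in polynomial time would put SSGs in P. We know of no polynomial algorithm for SSGs, although a recent preprint reports a quasi-polynomial one (OpenAI 2026).

With a second estimate, even a crude approximation of the optimal width would solve parity games.

**Theorem 4.3.** *Fix $\beta\in(0,\infty]$ and a rational $\varepsilon\in(0,1/2)$. Any parity game can be converted in polynomial time into an instance with two estimates, two actions, rewards in $\{0,1\}$ and a marked pair at which:*

- *both intervals (1) have their endpoints within $\varepsilon H$ of $0$ and $H$;*
- *$Q^+-Q^-\le\varepsilon H$ if Even wins the game;*
- *$Q^+-Q^-\ge(1-\varepsilon)H$ if Odd wins the game.*

### Pooling over Compositions

Now let the dynamics be given, so that (1) can be applied to any composition. As is usual in approximate dynamic programming, the question concerns the bounds available within a prescribed family. We consider

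$$\mathcal F_{\rm lin}=\Big\{c+\sum_jw_jQ_j:\ c,w_j\in\mathbb R\Big\},\qquad \mathcal F_{\exp}=\Big\{\tfrac1\beta\log\sum_jw_je^{\beta Q_j}:\ w\ge0,\ w\ne0\Big\}.$$

The second family, defined for $\beta<\infty$, is the one in Theorem 5.1 of ATK. Both are closed under adding constants. The *pooled interval* of a family $\mathcal F$ is $[\sup_{Q\in\mathcal F}L_Q,\ \inf_{Q\in\mathcal F}U_Q]$.

For $D>0$, put

$$\ell=\frac{e^{\beta D}-1}{\beta D},\qquad J(D)=\frac1\beta\Big(\log\ell+\frac1\ell-1\Big),$$

with $J(D)=D$ when $\beta=\infty$. The threshold is

$$\boxed{\ \Psi(W)=W+\gamma J(HW).\ }$$

From here on, unless stated otherwise, $\gamma\in(0,1)$, $W>0$, $\varepsilon>0$ and $\beta$ are fixed rationals, with $\beta=\infty$ also allowed.

**Theorem 4.4.** *Let $\mathcal F$ be $\mathcal F_{\rm lin}$ or $\mathcal F_{\exp}$. If some member of $\mathcal F$ has $\omega\le W$, then a member with $\omega\le\Psi(W)+\varepsilon$ can be found in polynomial time.*

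This algorithm returns just one composition. Nevertheless, no ensemble has a better guarantee.

**Theorem 4.5.** *Let $\mathcal F$ be $\mathcal F_{\rm lin}$ or $\mathcal F_{\exp}$. It is NP-hard to distinguish the following cases:*

*(a) some member of $\mathcal F$ gives an interval of width at most $\gamma HW$ at every pair;*

*(b) the pooled interval of all of $\mathcal F$ has width at least $\gamma H(\Psi(W)-\varepsilon)$ at a marked pair.*

*For $\mathcal F_{\rm lin}$, this holds with deterministic dynamics and with convex weights in (a). For $\mathcal F_{\exp}$, it holds with a single action.*

Unless P = NP, no polynomial-time procedure can therefore output a list of compositions whose intersected intervals improve on $\gamma H\Psi(W)$ by a fixed amount whenever (a) holds. The obstruction lies in the lower bound for linear compositions and in the upper bound for log-sum-exp compositions.

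The formula also quantifies the benefit of regularization. For small $\beta HW$,

$$\frac{\Psi(W)}W=1+\frac{\gamma\beta H^2W}{8}\Big(1+O\big((\beta HW)^2\big)\Big),$$

while the ratio tends to $H$ as $\beta HW\to\infty$. For large $H$, a constant-factor guarantee is available precisely when $W=O(1/(\beta H^2))$.

### Extension to Un-Regularized RL

At $\beta=\infty$, both settings have a simple classification.

**Corollary 4.6.** *In un-regularized RL:*

*(i) For each fixed $k\ge1$, with $\gamma$ in the input, $Q^+$ is computable in polynomial time, and computing $Q^-$ is polynomial-time equivalent to solving SSGs.*

*(ii) For each fixed $\gamma$, the threshold for pooling over $\mathcal F_{\rm lin}$ is a factor of exactly $H$ relative to the promised width $\gamma HW$.*

## 5 Applications

### Learning an Optimal Composition

ATK propose learning a general composition function by minimizing the width of (1). Let $\mathcal F_{\rm all}$ consist of the pointwise compositions $f(Q_1,\dots,Q_k)$ with $f:\mathbb R^k\to\mathbb R$ arbitrary. For this family, pooling does help.

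**Theorem 5.1.** *Suppose some member of $\mathcal F_{\rm all}$ has $\omega\le W$.*

*(i) A member with $\omega\le\Psi(W)+\varepsilon$ can be found in polynomial time. Even for $k=1$, it is NP-hard to distinguish such instances from those in which every member has $\omega\ge\Psi(W)-\varepsilon$.*

*(ii) Two members whose intersected intervals have width at most $\gamma H(W+\varepsilon)$ at every pair can be found in polynomial time.*

Part (ii) uses classical interval aggregation (cf. Givan, Leach and Dean 2000). Together with (i), it shows that learning one composition for each side of the bound improves the attainable guarantee by a factor of $\Psi(W)/W$.

## 6 Discussion

We have found two limits on tightening double-sided bounds. Extracting everything that a residual says about $Q^*$ requires solving stochastic games. Pooling over weighted compositions meets an exact NP-hardness threshold, which a pair of unrestricted compositions avoids.

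The two limits have different scope. Theorems 4.2 and 4.3 use exact residuals and exponentially long horizons, and Theorem 4.2 also uses large rewards. For moderate horizons, Proposition 4.1 provides an efficient method. The threshold $\Psi$ applies at every fixed horizon.

Our hard instances for linear and unrestricted compositions have a constant number of actions that grows as $\varepsilon\to0$. The threshold for a prescribed number of actions remains open. We also do not know whether Theorem 4.3 holds with one estimate.

## Technical Appendix

Each proof is preceded by a short reminder of its claim.

### Proofs for Optimal Bounds

**Proposition 4.1** ($Q^\pm$ are fixed points).

*Proof.* The operator $\mathcal B^-$ is monotone and maps a shift by $c$ to a shift by $\gamma c$, so it is a $\gamma$-contraction. It lies below the Bellman operator of every consistent $p$. Its fixed point therefore lies below each corresponding $Q^*$. At this fixed point, choose a minimizing $q$ for every $(s,a)$. These choices form consistent dynamics that attain equality everywhere. The maximum is treated in the same way. ∎

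The next two proofs place a game on a line. Let $G$ be an SSG in which coins may have rational biases. Assume that, under all positional strategies and from every vertex, a sink is reached in expected time at most $T$.

Use positions $1,\dots,n$: one for each vertex, and two consecutive extra positions for each coin. For $a,b\in\{1,2\}$, define a target $m(i,b,a)\in[1,n]$ as follows.

- A Max vertex targets its $a$-th successor, and a Min vertex targets its $b$-th successor.
- A coin with probabilities $(1-q,q)$ and extra positions $j,j+1$ targets $j+q$. Positions $j$ and $j+1$ target its first and second successors, respectively.
- A sink targets itself.

Let $c_i=1$ at the winning sink and $c_i=0$ elsewhere. For $y\in\mathbb R^n$, write $\bar y$ for its piecewise-linear interpolant. Write $\operatorname{soft}$ for the operation $\frac1\beta\log\mathbb E\,e^{\beta(\cdot)}$ under the uniform distribution, or the maximum if $\beta=\infty$. By contraction, there is a unique $y\in[0,H]^n$ with

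$$y_i=\min_b\ \operatorname{soft}_a\big[c_i+\gamma\bar y(m(i,b,a))\big].\tag{2}$$

**Lemma A.** *Let $\lambda=(\log2)/\beta$ and $E=2T(1+\lambda)$. At every vertex $u$,*

$$H\operatorname{val}(u)-E\le y_u\le H\operatorname{val}(u).$$

*Proof.* We have $\max-\lambda\le\operatorname{soft}\le\max$, and $\operatorname{soft}=\max$ at the sinks. By monotonicity, $y$ lies between the values of two discounted games, which charge $\lambda$ and $0$ per step before absorption. These games and $G$ have optimal positional strategies (Shapley 1953; Condon 1992).

Fix a pair of positional strategies, and let $\tau$ be the absorption time on the line. Then $\mathbb E\tau\le2T$. Since $H-\tau\le H\gamma^\tau\le H$, both discounted payoffs lie between $H\Pr(\text{win})-(1+\lambda)\mathbb E\tau$ and $H\Pr(\text{win})$. Taking the max-min proves the claim. ∎

In both reductions, the states are the pairs $(i,b)$, the actions are $a\in\{1,2\}$, and the prior is uniform. We add an initial Max vertex $o$ whose two edges both lead to the start of the game. The marked pair is $((o,1),1)$. We specify residuals by specifying $\mathbf m$.

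**Theorem 4.2** (one estimate encodes an SSG).

*Proof.* By Condon (1992), we may assume that the game reaches a sink with probability one under all strategies. Let it have $N$ vertices. Under positional strategies, a sink is reached within $N$ steps with probability at least $2^{-N}$, so we may take $T=N2^N$.

The values solve a nonsingular integer linear system whose rows have $\ell_1$-norm at most $4$. Their denominators are therefore at most $4^N$. So either $\operatorname{val}(o)\le\frac12$ or $\operatorname{val}(o)\ge\frac12+\frac12 4^{-N}$. Choose an integer $H\ge4^{N+1}(E+2)$ with polynomially many bits. By Lemma A, the two cases give $y_o\le H/2$ and $y_o\ge H/2+4$.

We use a convex shaping potential (Ng, Harada and Russell 1999) to make the worst consistent dynamics follow the game. Put $\varphi_i=Hi^2$. Abbreviating $m=m(i,b,a)$, define at the pair $((i,b),a)$

$$Q_1=i,\qquad \mathbf m=m,\qquad r=c_i+\varphi_i-\gamma\bar\varphi(m).$$

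Dynamics are consistent exactly when the next position has mean $m$. We claim that $Q^-$ equals

$$Q((i,b),a):=\varphi_i+c_i+\gamma\bar y(m).$$

By (2), $\min_bV_Q(i,b)=\varphi_i+y_i=:g_i$. The second differences of $\varphi$ equal $2H$, and those of $y$ are at least $-2H$. Hence $\bar g$ is convex. For any distribution of the next state $(i',b')$ with $\mathbb E\,i'=m$, Jensen's inequality gives

$$\mathbb E\,V_Q(i',b')\ge\mathbb E\,g_{i'}\ge\bar g(m).$$

Equality holds when $i'$ is supported on $\{\lfloor m\rfloor,\lceil m\rceil\}$ and $b'$ is a minimizer. Thus $\mathcal B^-Q=r+\gamma\bar g(m)=Q$, which proves the claim.

At the marked pair, $Q^-=\varphi_o+y_o$. An approximation within $1$ therefore decides the game. ∎

**Theorem 4.3** (two estimates give a gap for parity games).

*Proof.* Take a parity game with $N$ vertices, out-degree two and priorities in $\{1,\dots,d\}$, where $d\le2N$. Even wins a play if the least priority seen infinitely often is even. The winner has a positional winning strategy (Emerson and Jutla 1991).

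Set $\delta=\varepsilon/(8N)$ and identify Even with Max. Before each vertex of priority $j$, insert a coin that moves to a sink with probability $\delta^j$. That sink is the winning one exactly when $j$ is even.

Under positional strategies, the play follows a simple path into a simple cycle until it is absorbed. Absorption before the cycle has probability at most $N\delta$. Let $j$ be the least priority on the cycle. One lap ends in absorption with probability at least $\delta^j$, and in absorption at a larger priority with probability at most $N\delta^{j+1}$. The sink therefore agrees with the parity winner with probability at least $1-2N\delta$. The value is at least $1-\varepsilon/4$ if Even wins, and at most $\varepsilon/4$ otherwise.

Between $o$ and the start, insert a Min vertex that may also move to the winning sink. This leaves the value unchanged. We may take $T=2\delta^{-d}+2$, and we choose an integer $H\ge4E/\varepsilon$ with polynomially many bits. With $\sigma_i=i^2$, define

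$$r=c_i,\qquad Q_1=\frac{\delta i}n,\qquad Q_2=\frac{\delta i^2}{n^2},\qquad \mathbf m=\Big(\frac{\delta m}n,\ \frac{\delta\bar\sigma(m)}{n^2}\Big).$$

If $m\in[j,j+1]$ with $j$ an integer, consistency means that $\mathbb E\,i'=m$ and $\mathbb E(i'-j)(i'-j-1)=0$. This forces $i'\in\{j,j+1\}$ and leaves only $b'$ free. By Proposition 4.1 and (2), $Q^-=y_o$ at the marked pair.

At that pair we also have $\gamma^2H\le Q^+\le H$, since consistent dynamics can select the winning sink at the inserted Min vertex. Lemma A and $H\ge8/\varepsilon$ now give both claims about $Q^+-Q^-$.

Finally, both estimates lie in $[0,\delta]$, so their residuals are within $\delta$ of $r$. The endpoints in (1) at the marked pair are therefore within $\delta H$ of $0$ and of $\gamma H=H-1$. ∎

### Proofs for Pooled Compositions

For $0<q<1$, let $g(q)=\frac1\beta\log(1-q+qe^{\beta D})$, with $g(q)=D$ if $\beta=\infty$. The following is a form of Specht's inequality.

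**Lemma B.** *We have $J(D)=\sup_{0<q<1}\,(g(q)-qD)$. If $\beta<\infty$ and $X$ is a random variable in $[0,D]$, then*

$$\mathbb Ee^{\beta X}\le1+\ell\beta\,\mathbb EX,\qquad \tfrac1\beta\log\mathbb Ee^{\beta X}\le\mathbb EX+J(D).$$

*Proof.* The case $\beta=\infty$ is immediate. Otherwise, with $t=\beta Dq$, we have $\beta(g(q)-qD)=\log(1+\ell t)-t$. This is maximized at $1+\ell t=\ell$, where it equals $\beta J(D)$. The maximizer has $q\in(0,1)$ because $1<\ell<e^{\beta D}$. The first inequality bounds the exponential by its chord. The second follows by taking $t=\beta\mathbb EX$. ∎

**Theorem 4.4** (the threshold is attainable).

*Proof.* Let $Q^\circ\in\mathcal F$ have $\omega\le W$, shifted so that $-W\le\Delta_{Q^\circ}\le0$. With $D=HW$, we have

$$\mathcal BQ^\circ\le Q^\circ,\qquad \mathcal B(Q^\circ-D)\ge Q^\circ-D.\tag{3}$$

Fix a reference $R$ with $0\le Q^\circ-R\le D$. By (3), $R=Q^*$ qualifies. Let $\pi\propto\pi_0e^{\beta R}$, or let $\pi$ be greedy for $R$ if $\beta=\infty$. For finite $\beta$,

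$$V_Q-V_R=\tfrac1\beta\log Y_Q,\qquad Y_Q(s):=\mathbb E_{a\sim\pi}e^{\beta(Q-R)(s,a)}.\tag{4}$$

*Linear compositions.* Define the affine map

$$\mathcal B_RQ=\mathcal BR+\gamma\,\mathbb E_{s'}\mathbb E_{a'\sim\pi}(Q-R)(s',a').$$

By (4), Jensen's inequality and Lemma B,

$$\mathcal B_RQ\le\mathcal BQ\ \text{ for all }Q,\qquad \mathcal BQ^\circ\le\mathcal B_RQ^\circ+\gamma J(D).$$

For $\beta=\infty$, these inequalities follow from $V_Q-V_R\ge\mathbb E_\pi(Q-R)$ and $0\le Q^\circ-R\le D$. Now consider the constraints

$$\mathcal BQ\le Q\le\mathcal B_RQ+\Psi(W).\tag{5}$$

They are convex, $Q^\circ$ satisfies them, and they imply $-\Psi(W)\le\Delta_Q\le0$.

*Log-sum-exp compositions.* Define

$$\mathcal B^RQ=\mathcal BR+\tfrac1\beta\log\big((1-\gamma)\ell^\gamma+\gamma\ell^{\gamma-1}\mathbb E_{s'}Y_Q\big).$$

Jensen's inequality gives $\exp(\gamma\mathbb E\log Y_Q)\le(\mathbb EY_Q)^\gamma$. Bounding $t^\gamma$ by its tangent at $\ell$ then shows that $\mathcal BQ\le\mathcal B^RQ$.

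For $Q^\circ$, the variable $X=V_{Q^\circ}(s')-V_R(s')$ lies in $[0,D]$. Using $\log t\le t-1$ and then Lemma B,

$$\beta(\mathcal B^RQ^\circ-\mathcal BR)\le\gamma\Big(\log\ell-1+\frac{\mathbb Ee^{\beta X}}\ell\Big)\le\gamma\beta\big(J(D)+\mathbb EX\big).$$

Thus $\mathcal B^RQ^\circ\le\mathcal BQ^\circ+\gamma J(D)$, and $Q^\circ$ satisfies

$$Q-W\le\mathcal BQ,\qquad \mathcal B^RQ\le Q+\gamma J(D).\tag{6}$$

These constraints imply $-W\le\Delta_Q\le\gamma J(D)$. After exponentiation they are convex in $w$. Indeed, $e^{\beta Q}$ and $e^{\beta\mathcal B^RQ}$ are affine in $w$. The function $e^{\beta\mathcal BQ}$ is concave, being a positive multiple of a product of powers of positive linear forms, with nonnegative exponents summing to $\gamma<1$.

*Finite precision.* Value iteration gives a rational $R$ with $Q^*-\delta\le R\le Q^*$, and then $|\mathcal BR-R|\le\delta$. Repeat the argument with $D+\delta$ in place of $D$ in $\ell$ and $J$.

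In the linear case, minimize the largest violation of (5) over the rational polytope $\mathcal F_{\rm lin}\cap\{0\le Q-R\le D+\delta\}$.

In the other case, use the variable $Z=e^{\beta(Q-R)}$ and divide the exponentiated constraints by $e^{\beta R}$. Scale each generator $e^{\beta(Q_j-R)}$ to have largest entry $1$. The weights of $Q^\circ$ then lie in $[0,C]$, where $C=e^{\beta(D+\delta)}$. Round the generators upward to precision $\delta/k$, and minimize the largest violation over weights in $[0,C]^k$ with $1\le Z\le2C$.

Both objectives are convex. They are Lipschitz in $Q$ and $Z$, respectively, with constants depending only on $\gamma,\beta,W$. The ellipsoid method (Grötschel, Lovász and Schrijver 1988) therefore finds a member with violation $O(\delta)$ in polynomial time. Since $J$ is continuous, a small enough $\delta$ gives $\omega\le\Psi(W)+\varepsilon$. ∎

For hardness we use the following result. A set of vertices is *independent* if it contains no edge.

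**Theorem (Guruswami and Lee 2018).** *For all integers $t,h\ge2$ and every $\alpha>0$, it is NP-hard to distinguish the following cases for a $th$-uniform hypergraph on $n$ vertices:*

- *there is an $h$-coloring in which every edge contains every color at least $t-1$ times;*
- *every independent set has fewer than $\alpha n$ vertices.*

For $x\in\mathbb R^n$ and a vertex set $e$, let $\operatorname{mean}_ex$ and $\operatorname{soft}_ex$ be the uniform mean and soft maximum of $x$ over $e$. Given $\eta>0$, call an edge *flat* if $x$ varies by at most $\eta$ on it. On a flat edge, $\operatorname{soft}_ex\le\operatorname{mean}_ex+\eta$.

**Lemma C.** *Fix rationals $D,\eta>0$. There are an integer $K$ and rationals $\mu,\nu$ with $\nu-\mu\ge J(D)-\eta$ that have the following property. For every fixed real $\theta$, given a $K$-uniform hypergraph and a nonempty vertex set $M$, it is NP-hard to distinguish:*

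**(Y)** *Some $x\in\{0,D\}^n$ has $|\operatorname{mean}_ex-\mu|\le\eta$ and $|\operatorname{soft}_ex-\nu|\le\eta$ for every edge $e$ and for $e=M$.*

**(N)** *Every $x\ge0$ whose flat edges all have mean at least $\theta$ satisfies $\operatorname{mean}_Mx\ge\theta-\eta$.*

*Proof.* By Lemma B, choose $j/h\in(0,1)$ such that $\mu=Dj/h$ satisfies $g(j/h)-\mu\ge J(D)-\eta/2$. Choose a rational $\nu$ within $\eta/2$ of $g(j/h)$. Take $t$ so large that $|q-j/h|\le1/t$ implies $q\in(0,1)$, $|qD-\mu|\le\eta$ and $|g(q)-\nu|\le\eta$.

Apply the Guruswami–Lee theorem with $K=th$. We may assume that the hypergraph has an edge. Let $M$ be the union of a greedily chosen maximal family of disjoint edges.

In the first case, set $x=D$ on the first $j$ colors and $x=0$ elsewhere. The fraction of vertices with value $D$ is within $1/t$ of $j/h$ on every edge, and hence on $M$. This gives (Y).

In the second case, (N) is trivial for $\theta\le0$, so let $\theta>0$. The complement of $M$ is independent, so $|M|\ge n/2$ when $\alpha\le1/2$. Partition $[0,\theta)$ into $\lceil\theta/\eta\rceil$ intervals of length at most $\eta$. For $x$ as in (N), the vertices with values in any one interval form an independent set. Hence

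$$\operatorname{mean}_Mx\ge\theta\big(1-2\alpha\lceil\theta/\eta\rceil\big),$$

which is at least $\theta-\eta$ for a small enough constant $\alpha$. ∎

**Theorem 4.5** (pooling cannot improve the threshold).

*Proof.* By continuity, choose a rational $W_0\in(0,W)$ with $\Psi(W_0)\ge\Psi(W)-\varepsilon/2$. Put $D=HW_0$. Choose a rational $\eta>0$ with $8\eta\le W-W_0$ and $12\eta\le\varepsilon$. Take $K,\mu,\nu$ from Lemma C, and set $\Gamma=\gamma HJ(D)-2H\eta$. Then

$$D+\Gamma-\eta\ge H\big(\Psi(W_0)-3\eta\big).\tag{7}$$

*Linear compositions.* Use Lemma C with $\theta=D-\mu+\Gamma$. The MDP has $K$ actions and a uniform prior. It has a state $s_v$ for each vertex, states $c_e$ and $t_e$ for each edge $e=(e_1,\dots,e_K)$, and a marked state $z$. The table defines the MDP and a function $Q_x$ for each $x\in\mathbb R^n$.

| Pair | Next state | Reward | $Q_x$ | Residual of $Q_x$ |
|---|---|---|---|---|
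| $(s_v,a)$ | $s_v$ | $0$ | $x_v$ | $-x_v/H$ |
| $(c_e,a)$ | $s_{e_a}$ | $0$ | $x_{e_a}$ | $-x_{e_a}/H$ |
| $(t_e,a)$ | $c_e$ | $\mu-\gamma\nu-W_0$ | $\operatorname{mean}_ex$ | $-W_0+\gamma(\operatorname{soft}_ex-\nu)-(\operatorname{mean}_ex-\mu)$ |
| $(z,a)$ | $z$ | $\mu/H$ | $\operatorname{mean}_Mx$ | $(\mu-\operatorname{mean}_Mx)/H$ |

The $j$-th estimate is $Q_x$ with $x$ equal to $nD$ at vertex $j$ and $0$ elsewhere. The map $x\mapsto Q_x$ is linear and preserves constants, so $\mathcal F_{\rm lin}=\{Q_x:x\in\mathbb R^n\}$.

In case (Y), all residuals lie in $[-W_0-2\eta,\,2\eta]$, so $\omega(Q_x)\le W$. Up to a constant, this $Q_x$ is given by the convex weights $w_j=\frac1n+\frac{x_j-\bar x}{nD}$, where $\bar x$ is the average coordinate of $x$.

In case (N), take any $Q_x$ and shift it so that $\min\Delta=-W_0$. The first row gives $x\le D$. On a flat edge, the third row gives

$$(1-\gamma)\operatorname{mean}_ex\le\mu-\gamma\nu+\gamma\eta,\qquad\text{so}\qquad\operatorname{mean}_ex\le\mu-\Gamma.$$

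Applying (N) to $D-x$ yields $\operatorname{mean}_Mx\le\mu-\Gamma+\eta$. Since $Q^*(z,a)=\mu$,

$$L_{Q_x}(z,a)=\mu/H+\gamma\operatorname{mean}_Mx-\gamma D\le Q^*(z,a)-\gamma(D+\Gamma-\eta).$$

This holds for every member of the family, and every upper bound is at least $Q^*$. By (7), case (b) holds.

*Log-sum-exp compositions.* Use Lemma C with $\theta=\nu+\Gamma$, and the following MDP with one action.

| State | Next state | Reward | $Q_x$ | Residual of $Q_x$ |
|---|---|---|---|---|
| $s_v$ | $s_v$ | $0$ | $x_v$ | $-x_v/H$ |
| $t_e$ | $s_v$, with $v$ uniform in $e$ | $\nu-\gamma\mu$ | $\operatorname{soft}_ex$ | $\gamma(\operatorname{mean}_ex-\mu)-(\operatorname{soft}_ex-\nu)$ |
| $z$ | $z$ | $(\nu-D)/H$ | $\operatorname{soft}_Mx$ | $-W_0+(\nu-\operatorname{soft}_Mx)/H$ |

The $j$-th estimate is $Q_x$ with $x$ equal to $\Lambda=D+\beta^{-1}\log n$ at vertex $j$ and $0$ elsewhere. Since $e^{\beta Q_x}$ is linear in $e^{\beta x}$, the composition with weights $w$ equals $Q_x$ with

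$$e^{\beta x_v}=\sum_jw_j+(e^{\beta\Lambda}-1)w_v.$$

Every $x\in\{0,D\}^n$ arises in this way. To see this, put $\rho=\sum_ve^{\beta x_v}/(n+e^{\beta\Lambda}-1)\le1$ and $w_v=(e^{\beta x_v}-\rho)/(e^{\beta\Lambda}-1)$. These weights are nonnegative and sum to $\rho$. Case (Y) thus gives a member with $\omega\le W_0+4\eta$.

In case (N), shift any member so that $\max\Delta=0$. The first row gives $x\ge0$. On a flat edge, the second row gives

$$(1-\gamma)\operatorname{mean}_ex\ge\nu-\gamma\mu-\eta,\qquad\text{so}\qquad\operatorname{mean}_ex\ge\nu+\Gamma.$$

By (N), $\operatorname{soft}_Mx\ge\operatorname{mean}_Mx\ge\nu+\Gamma-\eta$. Since $Q^*(z)=\nu-D$,

$$U_{Q_x}(z)=(\nu-D)/H+\gamma\operatorname{soft}_Mx\ge Q^*(z)+\gamma(D+\Gamma-\eta).$$

Finally, round the estimates to rationals within $\eta$. Each composition changes by at most $\eta$, its $\omega$ by at most $4\eta$, and its upper bound by at most $3\gamma H\eta$. By (7) and the choice of $\eta$, (Y) implies (a) and (N) implies (b). ∎

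### Un-Regularized RL

**Corollary 4.6** (classification at $\beta=\infty$).

*Proof.* Each vertex of the polytope of consistent distributions at $(s,a)$ has support of size at most $k+1$. For fixed $k$, these vertices can be listed in polynomial time. By Proposition 4.1, $Q^+$ comes from an MDP in which the agent also chooses the vertex, so it is computable by linear programming.

For $Q^-$, rescale the rewards affinely into $[0,1]$, keeping the polytopes fixed. Let Max choose the action and Min choose the vertex. With probability $1-\gamma$ the game then stops and is won with probability $r(s,a)$. Otherwise it continues from a state drawn from the chosen distribution. The values of this game at Min's positions are $(1-\gamma)Q^-$. Computing the values of such games with rational probabilities is polynomial-time equivalent to solving SSGs (Zwick and Paterson 1996; Andersson and Miltersen 2009). Theorem 4.2 supplies the converse reduction.

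Part (ii) follows from Theorems 4.4 and 4.5, since $\Psi(W)=W+\gamma HW=HW$. ∎

### Unrestricted Compositions

**Theorem 5.1** (one composition versus two).

*Proof.* Group the pairs $(s,a)$ into classes according to the value of $(Q_1,\dots,Q_k)$. Then $\mathcal F_{\rm all}$ is the linear span of the class indicators, so Theorem 4.4 gives the algorithm in (i).

For hardness, keep $W_0,D,\eta,\mu,\nu$ as above, and use Lemma C with $\theta=H\Psi(W_0)+\eta$. Keep the first two rows of the linear construction. Introduce a further coordinate $x_0$, and add two states for each edge:

- $t_e$ moves to $c_e$ with reward $-\gamma\nu-W_0$;
- $u_e$ moves to $s_v$, with $v$ uniform in $e$, with reward $-\gamma\mu$.

Set $Q_x=x_0$ at all pairs of these states. The single estimate is $Q_x$ with $(x_0,\dots,x_n)=(0,1,\dots,n)$, so $\mathcal F_{\rm all}=\{Q_x:x\in\mathbb R^{n+1}\}$.

In case (Y), taking $x_0=0$ gives $\omega\le W_0+2\eta\le W$.

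In case (N), suppose $\omega(Q_x)<\Psi(W_0)$. By the first row, $x_1,\dots,x_n$ have range less than $H\Psi(W_0)$. Some edge $e$ must then be flat, since otherwise (N) fails for $(x_v-\min_{u\ge1}x_u)_{v\ge1}$. For that edge,

$$\Delta(u_e,a)-\Delta(t_e,a)=W_0+\gamma(\nu-\mu)-\gamma(\operatorname{soft}_ex-\operatorname{mean}_ex)\ge\Psi(W_0)-2\eta.$$

Hence every member has $\omega\ge\Psi(W)-\varepsilon$.

For (ii), let $\Pi^+$ and $\Pi^-$ replace each entry by the maximum and minimum over its class. The monotone contractions $\Pi^+\mathcal B$ and $\Pi^-\mathcal B$ have fixed points $Q^\uparrow,Q^\downarrow\in\mathcal F_{\rm all}$. These satisfy $\mathcal BQ^\uparrow\le Q^\uparrow$ and $\mathcal BQ^\downarrow\ge Q^\downarrow$.

Let $Q^\circ\in\mathcal F_{\rm all}$ be normalized as in (3). Since it is constant on classes, (3) gives $Q^\uparrow\le Q^\circ$ and $Q^\downarrow\ge Q^\circ-HW$. Therefore

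$$U_{Q^\uparrow}-L_{Q^\downarrow}\le\mathcal BQ^\uparrow-\mathcal BQ^\downarrow\le\gamma HW.$$

Iteration approximates both fixed points within $\mathcal F_{\rm all}$ to the required precision in polynomial time. ∎

## References

- Adamczyk, Makarenko, Arriojas, Tiomkin, Kulkarni (2023). Bounding the optimal value function in compositional reinforcement learning. UAI.
- Adamczyk, Tiomkin, Kulkarni (2023). Leveraging prior knowledge in reinforcement learning via double-sided bounds on the value function. arXiv:2302.09676.
- Andersson, Miltersen (2009). The complexity of solving stochastic games on graphs. ISAAC.
- Cao, Cohen, Szpruch (2021). Identifiability in inverse reinforcement learning. NeurIPS.
- Chatterjee, Fijalkow (2011). A reduction from parity games to simple stochastic games. GandALF.
- Chatterjee, Goharshady, Karrabi, Novotný, Žikelić (2024). Solving long-run average reward robust MDPs via stochastic games. IJCAI.
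- Condon (1992). The complexity of stochastic games. *Information and Computation*.
- Emerson, Jutla (1991). Tree automata, mu-calculus and determinacy. FOCS.
- Givan, Leach, Dean (2000). Bounded-parameter Markov decision processes. *Artificial Intelligence*.
- Grimm, Barreto, Singh, Silver (2020). The value equivalence principle for model-based reinforcement learning. NeurIPS.
- Grötschel, Lovász, Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*.
- Guruswami, Lee (2018). Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*; ECCC TR14-043.
- Haarnoja et al. (2018). Composable deep reinforcement learning for robotic manipulation. ICRA.
- Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Lee, Yang (2026). Bellman residual minimization for control: geometry, stationarity, and convergence. arXiv:2601.18840.
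- MacQueen (1966). A modified dynamic programming method for Markovian decision problems. *J. Math. Anal. Appl.*
- Nemecek, Parr (2021). Policy caches with successor features. ICML.
- Ng, Harada, Russell (1999). Policy invariance under reward transformations. ICML.
- Nilim, El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- OpenAI (2026). Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math.
- Petrik, Zilberstein (2010). Global optimization for value function approximation. arXiv:1006.2743.
- Porteus (1971). Some bounds for discounted sequential decision processes. *Management Science*.
- Shapley (1953). Stochastic games. *PNAS*.
- Specht (1960). Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*.
- Todorov (2009). Compositionality of optimal control laws. NeurIPS.
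- van Niekerk, James, Earle, Rosman (2019). Composing value functions in reinforcement learning. ICML.
- Zwick, Paterson (1996). The complexity of mean payoff games on graphs. *Theoretical Computer Science*.
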